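# Efficient Learning of Nonlinear Objectives in Linear MDPs with Aggregate Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with aggregate bandit feedback, the agent sees only the total reward of each episode. Cassel, Luo, Rosenberg and Sotnikov showed that the expected return of a linear MDP can be maximized from this feedback in polynomial time with $\tilde O(\mathrm{poly}(dH)\sqrt K)$ regret. We determine which expected utilities of the return admit the same guarantee. Under a standard complexity assumption, a continuous utility admits it if and only if it is an exponential polynomial. This class includes the entropic, quadratic and all polynomial utilities. We also attain the same regret, without the bound on planning time, for every analytic utility. For logistic and logarithmic utilities the obstacle is therefore purely computational.

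## 1 Introduction

Many sequential tasks are scored only when they end. Aggregate Bandit Feedback (ABF) models this by revealing the trajectory and the sum of its rewards, but no individual reward (Efroni et al., 2021). Cassel et al. (2024) showed that ABF is compatible with function approximation. They gave polynomial-time algorithms for linear MDPs with regret $\tilde O(\mathrm{poly}(dH)\sqrt K)$, where $d$ is the dimension, $H$ the horizon and $K$ the number of episodes.

Their algorithms use the fact that the expected return is additive over steps, which turns credit assignment into linear regression. An agent that cares about risk, or about reaching a target, instead maximizes the expectation of a nonlinear utility $u$ of the return. The value of a trajectory is then a multilinear form in its $H$ feature vectors, and the same regression has dimension $d^H$.

In this paper we characterize the utilities for which the guarantee of Cassel et al. survives. Call $u$ an *exponential polynomial* if $u(y)=\sum_j p_j(y)e^{\lambda_jy}$ is a finite sum, with polynomials $p_j$ and exponents $\lambda_j\in\mathbb C$. We prove three results.

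- Every exponential polynomial admits $\tilde O(\mathrm{poly}(dH)\sqrt K)$ regret in polynomial time (Theorem 1).
- Every analytic utility admits this regret with an algorithm in which only planning takes more than polynomial time (Theorem 2).
- No continuous utility outside the exponential polynomials admits even $\mathrm{poly}(dH)K^{1-c}$ regret in polynomial time, unless Clique is non-uniformly fixed-parameter tractable (Theorem 3).

The main technical contribution is a way to learn a product of $H$ unknown linear forms whose factors are not identifiable. A convex program, fed by about $\sqrt K$ exploratory rounds, estimates the product coarsely. The linear *dynamics* then supply polynomially many known features in which the remaining error is linear up to second order. Regression on these features, using the ordinary episodes, gives the $\sqrt K$ rate.

**Related Work.** For the expected return, Zhang et al. (2025) obtained the minimax tabular rate under ABF, and Liu et al. (2026) obtained efficient $\sqrt K$ regret in adversarial linear MDPs. Chatterji et al. (2021) study a logistic function of a linear trajectory score, with an efficient algorithm under an additional explorability assumption. Ren and Xie (2026) study nonlinear aggregates offline. Their bounds depend on how well per-step rewards can be recovered from outcomes, and here they need not be recoverable at all.

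Risk-sensitive regret bounds with observed or known per-step rewards appear in Fei et al. (2020), Bastani et al. (2022) and Y. Chen et al. (2024). For known distributions, Li and Deshpande (2011) maximize expected utility by approximating $u$ with exponential sums and running a dynamic program on log-transforms. We use both ideas.

We also use the Gaussian ensemble and epoch schedule of Cassel et al. (2024), switching to a reference policy within an episode (F. Chen et al., 2025), policy replay (Zanette and Wainwright, 2022), and uncertainty-weighted regression (He et al., 2022).

## 2 Problem Setup

**Linear MDP.** The state space $\mathcal X$ and action space $\mathcal A$ are finite, and the initial state $x_1$ is fixed. A known feature map satisfies $\|\phi(x,a)\|\le1$. At step $h$, the next state has law $\phi(x,a)^\top\psi_h$ and the reward $r_h\in[0,1]$ has law $\phi(x,a)^\top\mu_h$. Each of $\psi_h,\mu_h$ is an unknown vector of $d$ signed measures, whose total variations form a vector of norm at most $\sqrt d$.

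Given the trajectory $\iota=(x_h,a_h)_{h\in[H]}$, the rewards are independent with these laws. This is the model of Jin et al. (2020), with linearity imposed on the reward law instead of only its mean. It contains all tabular MDPs with independent reward noise.

**Policy and Value.** A policy may depend on the states and actions seen so far in the episode. Let $y=\frac1H\sum_h r_h$, and fix a known utility $u:[0,1]\to[0,1]$. Define
$$U(\iota)=\mathbb E[u(y)\mid\iota],\qquad V^\pi=\mathbb E_\pi U(\iota),\qquad V^\star=V^{\pi^\star}=\max_\pi V^\pi .$$

**Aggregate Feedback and Regret.** In each of $K$ episodes the agent plays a policy $\pi$ and observes only $\iota$ and $y$. Its regret is the sum of $V^\star-V^\pi$ over these episodes.

## 3 Algorithm and Main Results

**Notation.** Put $L=dH\log(K|\mathcal A|)$, and assume that $K$ exceeds a constant depending on $u$. We write $X\lesssim Y$ if $X\le L^CY$ with $C$ depending only on $u$. In statements about a number $\lambda$, the symbol $Q$ stands for $(Le^{|\lambda|})^C$, with an *absolute* constant $C$ that may grow from line to line.

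We write $\phi_h=\phi(x_h,a_h)$, and $\phi(\iota)\in\mathbb R^{dH}$ for the concatenation. A dummy step $0$ has a fixed unit feature $\phi_0$ and leads to $x_1$. Logarithms are principal. Define
$$m_h(\phi)=\phi^\top\!\int e^{\lambda r/H}d\mu_h(r),\qquad \kappa_\lambda(\iota)=\sum_h\log m_h(\phi_h),$$
so that $\mathbb E[e^{\lambda y}\mid\iota]=e^{\kappa_\lambda(\iota)}$. Call $\lambda$ *admissible* if it is real or $200|\lambda|^2\le H$. For each $\lambda$ set
$$\omega=\operatorname{Im}\lambda,\qquad c=e^{-|\lambda|-1},\qquad \varepsilon_\lambda=(Le^{|\lambda|})^{-\gamma},$$
where $\gamma$ is a sufficiently large absolute constant.

### 3.1 Randomized Ensemble with Probes

The algorithm works in rounds. In round $k$ it plays a *main episode* $\iota^k$ with a policy $\pi^k$. We let $\Lambda_h^k=I+\sum_{j<k}\phi_h^j(\phi_h^j)^\top$, summed over main episodes.

With probability $K^{-1/2}$, the round also contains $H$ *probes*. The $h$-th probe follows $\pi^k$ before step $h$ and a default policy $\pi^0$ from step $h$ on. At state $x$, the policy $\pi^0$ is uniform on a barycentric spanner of the actions (Appendix D), where action $a$ is represented by the monomials of degree at most 2 in $\phi(x,a)$.

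**Coarse model.** Let $\chi(\phi,\phi')$ list the monomials of degree at most 5 in $\phi$ and at most 2 in $\phi'$. Let $\Sigma_h=I+\sum\chi\chi^\top$, summed over the pairs $(\phi_{h-1},\phi_h)$ of the $h$-th probes. Define
$$\ell_h=\|\chi(\phi_{h-1},\phi_h)\|^2_{\Sigma_h^{-1}}\ \text{ rounded up to a multiple of }1/K,\qquad \ell(\iota)=\sum_h\ell_h .$$
Let $\hat\theta$ be the ridge regression of $y$ on $\phi(\iota)$ over all probes, with entries rounded to multiples of $1/K$.

The algorithm uses $O(\log K)$ admissible *nodes* $\lambda$, specified below. For each node put
$$\vartheta_h=e^{-\mathrm i\omega\hat\theta_h^\top\phi_h},\qquad Y=e^{\lambda y}\prod_h\vartheta_h .$$
Consider pairs $(f,g)$, where $f(\phi,\phi')$ is a complex form of degree 1 in $\phi$ and 2 in $\phi'$, and $g(\phi)$ is a real quadratic form. Define the linear map
$$M_h(f,g)=\sum_{h\text{-th probes}}Y\Big[\vartheta_h^{-1}g(\phi_{h-1})\chi(\phi_{h-1},\phi_h)-\hat{\mathbb E}\big(f\chi\mid\phi_{h-1}\big)\Big].\tag{1}$$
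Here $\hat{\mathbb E}$ estimates the expectation over $\phi_h$ under $\pi^0$. For a monomial $p$, this expectation is $\phi_{h-1}^\top\psi_{h-1}\bar p$, with $\bar p(x)=\mathbb E_{a\sim\pi^0}\,p(\phi(x,a))$. We replace $\psi_{h-1}\bar p$ by its ridge estimate from the main episodes of the rounds before that probe.

For each $h$ and node, a run of the ellipsoid method maintains a center $(\hat f_h,\hat g_h)$ satisfying
$$\|(f,g)\|\le\beta_\lambda,\qquad \|M_h(f,g)\|_{\Sigma_h^{-1}}\le\beta'_\lambda,\qquad g(\phi)\ge c^4/8\ \ \text{for all }\phi\in\mathcal C_{h,\lambda}.\tag{2}$$
The parameters $\beta_\lambda,\beta'_\lambda$ are of size $Q$, and the list $\mathcal C_{h,\lambda}$ starts empty. A trajectory is a *violation* if $\ell(\iota)\le\varepsilon_\lambda$ and $\hat g_h(\phi_{h-1})<c^4/8$ for some $h$ and some node $\lambda$.

Let $\hat\rho_0$ be the average of $Y$ over the probes with $h=1$, and let $\hat\rho_h=\vartheta_h\hat f_h/\hat g_h$. The coarse estimate and its local variables are
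$$\hat\kappa_\lambda(\iota)=\mathrm i\omega\hat\theta^\top\phi(\iota)+\sum_{h=0}^H\log\hat\rho_h,\qquad \xi_{h,\lambda}=\big(\phi_{h-1},\ \phi_h,\ 1/\hat f_h,\ 1/\hat g_h\big).$$
We regard $\xi_{h,\lambda}$ as a real vector.

**Fine model.** A trajectory is *known* if $\ell(\iota)\le\varepsilon$ and it is not a violation. On the known main episodes we regress targets $Z$ on features $\Xi(\iota)$:
$$G=I+\sum_k\alpha_k\Xi_k\Xi_k^\top,\qquad \hat w=G^{-1}\sum_k\alpha_k\Xi_kZ_k,\qquad \alpha_k=\min\Big\{1,\frac1{\sqrt K\,\|\Xi_k\|_{G_k^{-1}}}\Big\}.$$
Here $G_k$ is the value of $G$ before episode $k$ is added. There are two variants.

*The additive variant* applies when $u=\sum_jp_j(y)e^{\lambda_jy}$ and $H\ge200(2+\max_j|\lambda_j|)^2$.

- The nodes are $\lambda_j+e^{2\pi\mathrm it/J}$ for $t\in[J]$, where $J=\lceil\log_2K\rceil$. The threshold $\varepsilon$ is the smallest $\varepsilon_\lambda$ over the nodes.
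- $\Xi$ lists, for each $h$ and node separately, the monomials in $\xi_{h,\lambda}$ up to a constant degree.
- Each node has the target $Z_\lambda=e^{\lambda y-\hat\kappa_\lambda(\iota)}-1$, which yields the estimate $\tilde\kappa_\lambda=\hat\kappa_\lambda+\hat w_\lambda^\top\Xi$.

The value $U=\sum_jp_j(\partial_\lambda)e^{\kappa_\lambda}\big|_{\lambda=\lambda_j}$ is a fixed smooth function $\Phi$ of constantly many derivatives $\partial_\lambda^r\kappa_{\lambda_j}$. We estimate these derivatives by
$$\frac{r!}{J}\sum_{t=1}^Je^{-2\pi\mathrm irt/J}\,\tilde\kappa_{\lambda_j+e^{2\pi\mathrm it/J}}.\tag{3}$$
The estimate $\hat U$ is the real part of $\Phi$ at these values, clipped to $[0,1]$.

*The general variant* applies to any analytic $u$ and any $H$.

- The nodes are $js$ for $0\le j\le\lceil(\log K)/s\rceil$, where $s>0$ depends on $u$. The threshold is $\varepsilon=\varepsilon_0$.
- The *level* $n(\iota)$ is the largest $n$ with $\ell(\iota)\le\varepsilon_{sn}$.
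- For all $j\le n$, the vector $\Xi$ lists $K^C\,\mathbb 1\{n(\iota)=n\}\,e^{\hat\kappa_{js}}$ times each monomial of degree at most $C$ in $(\xi_{h,js})_{h\in[H]}$. The constant $C$ depends on $u$.
- The target is $u(y)$, and $\hat U$ is $\hat w^\top\Xi$ clipped to $[0,1]$.

**Ensemble and planning.** Draw $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,G^{-1})$ independently, with $m=\Theta(\log K)$. Set $R^i(\iota)=1$ on unknown trajectories. On known ones set
$$R^i(\iota)=\hat U(\iota)+\min\{1,\beta\ell(\iota)\}+4\min\{1,2\beta|\zeta_i^\top\Xi(\iota)|\}.\tag{4}$$

Next, for each $h<H$ separately, replay each of $\pi^1,\dots,\pi^{k-1}$ once. This fresh dataset gives a regularized Gram matrix $\tilde\Lambda_h$ and the backup $\hat\psi_hV=\tilde\Lambda_h^{-1}\sum\phi_hV(x_{h+1})$. For each $i$, define values on prefixes $\iota_h=(x_1,a_1,\dots,x_h,a_h)$ by $\hat Q_H=R^i$ and
$$\hat V_{h+1}(\iota_h,x)=\max_a\hat Q_{h+1}(\iota_h,x,a),\qquad \hat Q_h(\iota_h)=\mathrm{clip}_{[0,6]}\Big[\phi_h^\top\hat\psi_h\hat V_{h+1}(\iota_h,\cdot)+\beta_p\|\phi_h\|_{\tilde\Lambda_h^{-1}}\Big].\tag{5}$$
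The parameters $\beta,\beta_p$ are sufficiently large powers of $L$.

> **Algorithm 1.** For rounds $k=1,2,\dots$, until $K$ episodes of any kind have been played:
>
> 1. **Restart** if $k=1$ or some $\det\Sigma_h$ has doubled since the last restart. Recompute and freeze $\Sigma_h,\hat\theta,M_h,\hat\rho_0$. Empty the lists and reset the ellipsoids.
> 2. Begin a new **phase** after a restart or a violation. Continue each ellipsoid run until its center satisfies (2). Discard the data of the fine model.
> 3. Begin a new **epoch** if a phase has just begun, or if $\det G$ or some $\det\Lambda_h^k$ has doubled during the epoch. Freeze $G$ and $\hat w$ in (4), draw the ensemble, and then replay. For the whole epoch, use the greedy policy of the member with the largest $\hat V_1(x_1)$.
> 4. Play the main episode. If it is a violation for $(h,\lambda)$, add $\phi_{h-1}$ to $\mathcal C_{h,\lambda}$. With probability $K^{-1/2}$, play the $H$ probes.

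**Theorem 1.** *Let $u$ be an exponential polynomial. There is a constant $C$, depending only on $u$, such that Algorithm 1 runs in time $(dH|\mathcal A|K)^C$ and, in every linear MDP,*
$$\mathbb E[\mathrm{Regret}]\le\big(dH\log(K|\mathcal A|)\big)^C\sqrt K .$$

**Theorem 2.** *Let $u$ be analytic on a neighborhood of $[0,1]$. The general variant satisfies the same regret bound, and all its steps except (5) take polynomial time.*

**Discussion.** The factors $m_h$ cannot be estimated individually, because moving an independent noise term from one step to the next leaves every observation unchanged. The coarse model instead estimates ratios of consecutive conditional expectations of $Y$, which are identifiable. After cross-multiplication they satisfy the linear equation underlying (1). The phases $\vartheta_h$ keep these conditional expectations away from zero when $\lambda$ is complex.

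The coarse error is typically $K^{-1/4}$, so its square is affordable but its first-order part is not. That part has an unknown denominator, which would ordinarily prevent linear regression. The key observation (Appendix A, Step 5) is that the reciprocal of this denominator is nearly a conditional expectation over the next state. In a linear MDP, that makes it a polynomial in known quantities.

The ensemble is needed for planning. The width $\|\Xi(\iota)\|_{G^{-1}}$ couples all pairs of steps, whereas $\zeta_i^\top\Xi(\iota)$ in the additive variant is a single running sum. The exponent $C$ is large, and we have not tried to optimize it.

### 3.2 All Other Utilities Are Hard

The *Clique hypothesis* states that there is no constant $C$ such that, for every $k$, the $k$-Clique problem on $n$ vertices has circuits of size $O_k(n^C)$. It is the non-uniform form of $\mathrm{FPT}\ne\mathrm W[1]$.

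**Theorem 3.** *Assume the Clique hypothesis, and let $u$ be continuous but not an exponential polynomial. For no $p,c>0$ does a polynomial-time algorithm have expected regret $O((dH)^pK^{1-c})$. This holds already for single-state MDPs with $d=|\mathcal A|$, even if all rewards are revealed after each episode.*

Theorems 1 and 3 give the characterization. Theorems 2 and 3 give a computational-statistical gap for every other analytic utility, such as $\log(1+y)$ or the logistic function.

## 4 Analysis

**Good event.** We analyze $K$ complete rounds, which can only increase the regret. The good event is the intersection of the concentration statements invoked below, each applied conditionally on the past. Confidence levels are chosen so that it fails with probability $O(1/K)$. All lemmas are stated on this event. Off it, the algorithm may play arbitrarily once its time budget is exhausted.

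We often use Lemma 8 (Appendix D). In particular, for adapted $X_k\in[0,1]$, it shows that $1+\sum X_k$ and $1+\sum\mathbb E_kX_k$ agree up to a logarithmic factor.

**Lemma 4 (Probes).** *$\sum_k\ell(\iota^k)\lesssim\sqrt K$.*

*Proof.* For fixed $\phi_{h-1}$, the vector $\chi(\phi_{h-1},\phi(x_h,a))$ is linear in the monomials that define the spanner. Hence the expectation of $\|\chi\|^2_{\Sigma_h^{-1}}$ under $\pi^k$ is at most $O(d^4)$ times its expectation under the $h$-th probe of $\pi^k$.

By (F2) in Appendix D and the restart rule, the sum of $\|\chi\|^2_{\Sigma_h^{-1}}$ over the probes actually played is $\lesssim1$. Probes occur with probability $K^{-1/2}$, so two applications of Lemma 8 give the claim. Rounding adds at most $H$. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 5 (Coarse model).** *Fix a node $\lambda$. Between restarts, each of its ellipsoid centers changes $\lesssim1$ times. In every phase, each trajectory with $\ell=\ell(\iota)\le\varepsilon_\lambda$ that is not a violation satisfies*
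$$\kappa_\lambda=\hat\kappa_\lambda+\sum_{h=0}^H\log(1+z_h),\qquad |z_h|\le Q\ell^{1/2},\qquad\|\xi_{h,\lambda}\|\le Q .$$
*The number $z_0$ does not depend on $\iota$. For $h\ge1$ there is $\tau_h$, with $|\tau_h|\le Q\ell^{1/4}$, such that for every $p\ge1$ the quantity $z_h(1-\tau_h^p)$ is a polynomial of degree $O(p)$ in $\xi_{h,\lambda}$. Its coefficients are bounded by $Q^p$ and do not depend on $\iota$.*

**Lemma 6 (Fine model).** *In every epoch, each known trajectory satisfies $|\hat U-U|\le\beta(\ell+\|\Xi\|_{G^{-1}})$.*

The number of restarts is $\lesssim1$ by the determinant bound. Each violation triggers a change of center or coincides with a restart, so the number of phases is $\lesssim1$. The features $\Xi$ have dimension $\lesssim1$ and norm $(KL)^{O(1)}$, so the number of epochs is also $\lesssim1$.

**Lemma 7 (Planning).** *For each ensemble member $R$, with greedy policy $\pi$,*
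$$\mathbb E_{\pi^\star}R-\frac{6H}K\ \le\ \hat V_1(x_1)\ \le\ \mathbb E_\pi\Big[R+2\beta_p\sum_{h<H}\|\phi_h\|_{\tilde\Lambda_h^{-1}}\Big]+\frac{6H}K .$$

*Proof.* Call $\iota_h$ *bad* if $\|(\hat\psi_h-\psi_h)\hat V_{h+1}(\iota_h,\cdot)\|_{\tilde\Lambda_h}>\beta_p$. Given the past and $R$, the function $\hat V_{h+1}(\iota_h,\cdot)$ is independent of the dataset for step $h$. By (F1), a fixed prefix is bad with probability at most $|\mathcal A|^{-H}K^{-4}/(Hm)$.

By Markov's inequality, except with probability $K^{-3}/m$, the uniform policy meets a bad prefix with probability at most $|\mathcal A|^{-H}/K$. Every policy then meets one with probability at most $1/K$.

At a prefix that is not bad,
$$0\le\hat Q_h-\phi_h^\top\psi_h\hat V_{h+1}\le2\beta_p\|\phi_h\|_{\tilde\Lambda_h^{-1}} .$$
For any policy $\pi'$, telescoping gives
$$\hat V_1(x_1)-\mathbb E_{\pi'}R=\sum_{h\le H}\mathbb E_{\pi'}[\hat V_h-\hat Q_h]+\sum_{h<H}\mathbb E_{\pi'}[\hat Q_h-\phi_h^\top\psi_h\hat V_{h+1}].$$
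The first sum is nonnegative, and it vanishes for $\pi'=\pi$. ∎

**Optimism.** Let $b(\iota)=\mathbb 1\{\iota\text{ known}\}\min\{1,\beta\|\Xi\|_{G^{-1}}\}$. By Lemma 6,
$$R^i\ge U-b+4b\cdot\mathbb 1\{2|\zeta_i^\top\Xi|\ge\|\Xi\|_{G^{-1}}\}.$$
For each $\iota$, the last event has probability at least $1/2$ over $\zeta_i$. The fraction of $\mathbb E_{\pi^\star}b$ that it captures lies in $[0,1]$ and has mean at least $1/2$. This fraction is therefore at least $1/4$ with probability at least $1/3$. So, on the good event, some member in every epoch satisfies $\mathbb E_{\pi^\star}R^i\ge V^\star$.

**Regret bound.** Gaussian concentration gives $\|\zeta_i\|_G\lesssim1$. An unknown trajectory is either a violation or has $1\lesssim\ell$. With Lemma 6, this gives
$$R^i-U\lesssim\mathbb 1\{\text{violation}\}+\ell+b .$$
By Lemma 8, $\tilde\Lambda_h$ and the value of $\Lambda_h^k$ at the start of the epoch are both comparable to $I+\sum_j\mathbb E_{\pi^j}\phi_h\phi_h^\top$, summed over the earlier rounds. Combining optimism, Lemma 7, the doubling rule and Lemma 8,
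$$\sum_k(V^\star-V^{\pi^k})\lesssim1+\sum_k\Big[\mathbb 1\{\iota^k\text{ is a violation}\}+\ell(\iota^k)+b(\iota^k)+\sum_h\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\Big].$$

The first term sums to at most the number of phases. The second is $\lesssim\sqrt K$ by Lemma 4, and the fourth by (F2). For the third, put $t_k=\|\Xi_k\|_{G_k^{-1}}$. The definition of $\alpha_k$ gives
$$\min\{1,t_k\}\le K^{-1/2}+\sqrt K\min\{1,\alpha_kt_k^2\},$$
and (F2), applied in each phase, bounds the sum by $\lesssim\sqrt K$.

The main episodes thus have regret $\lesssim\sqrt K$. The replays of one epoch cost at most $H$ times as much, and there are $\lesssim1$ epochs. The probes cost at most $H\sqrt K$ in expectation. This proves both regret bounds.

**Running time.** Estimation consists of linear algebra and ellipsoid steps in polynomial dimension. This completes the proof of Theorem 2.

In the additive variant, $R^i$ depends on $\iota$ only through constantly many running statistics:

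- the estimates (3);
- $\ell$ and $\zeta_i^\top\Xi$;
- a flag recording whether some $\hat g_h<c^4/8$.

The increment of each statistic at step $h$ depends only on $(\phi_{h-1},\phi_h)$. On known trajectories the increments are bounded by $(KL)^{O(1)}$, so a larger or undefined increment may be treated as raising the flag.

Round the increments of (3) and of $\zeta_i^\top\Xi$ to multiples of $1/(H\beta K)$. The error in (3) is $O(1/K)=O(\ell)$, which Lemma 6 absorbs. The last term of (4) changes by $O(1/K)$. Now $\hat Q_h$ depends only on $(x_h,a_h)$ and on a statistic with polynomially many values. It is needed only at replayed or visited states, so (5) is a dynamic program of polynomial size.

If $H$ is below the constant required by the additive variant, use the general variant and enumerate prefixes. This takes time $(dK|\mathcal A|)^{O(H)}$, which is polynomial. This completes the proof of Theorem 1. ∎

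## A Proof of Lemma 5

All exponents in this appendix are absolute. The constant $\gamma$ is chosen last, so that $Q\varepsilon_\lambda^{1/4}\le e^{-|\lambda|}/(8H)$ for every $Q$ that occurs.

Fix a restart. Let $\nu_h$ be the sum of the laws of the $h$-th probes played so far. Let $\mathbb E^0_h$ denote expectation given the prefix $\iota_h$ when $\pi^0$ is followed afterwards. By linearity of the dynamics, $\mathbb E_h^0$ maps any function of the later steps that is bounded by $Q$ to a linear form in $\phi_h$ of norm at most $Q$.

Call $p=w^\top\chi$ *tame* if $\|w\|\le Q$. By Lemma 8, $\Sigma_h$ and $I+\int\chi\chi^\top d\nu_h$ agree up to a factor $Q$. Cauchy–Schwarz then gives, on every trajectory,
$$p\text{ tame and }\int|p|^2d\nu_h\le Q\quad\Longrightarrow\quad|p(\phi_{h-1},\phi_h)|\le Q\ell_h^{1/2}.\tag{6}$$
For nonnegative tame $p$ it suffices that $\int p\,d\nu_h\le Q$.

**Step 1: the mean.** Write $\mathbb E[y\mid\iota]=\theta^\top\phi(\iota)$ and $\Delta=(\theta-\hat\theta)^\top\phi(\iota)$. By (F1) and Lemma 8,
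$$\|\hat\theta\|\le Q,\qquad\int\Delta^2d\nu_h\le Q\quad\text{for all }h.$$
Let $D_h$ and $\sigma_h^2$ be the mean and variance of $\Delta$ under $\mathbb E_h^0$. The difference $D_h-D_{h-1}$ is linear in $(\phi_{h-1},\phi_h)$, the variance $\sigma^2_{h-1}$ is a quadratic polynomial in $\phi_{h-1}$, and $D_0$ is constant. All are tame.

By Jensen's inequality, $D_h^2$, $D_{h-1}^2$ and $\sigma_{h-1}^2$ have $\nu_h$-integral at most $Q$. Apply (6), sum the increments, and use $\sigma_H=0$ and $\ell\le Q$. This gives
$$\mathbb E_h^0\Delta^2=D_h^2+\sigma_h^2\le Q\,\ell(\iota)^{1/2}\qquad(0\le h\le H).\tag{7}$$

**Step 2: no cancellation.** For non-real admissible $\lambda$, a second-order expansion gives
$$|\log m_h-\lambda\theta_h^\top\phi_h|\le2|\lambda|^2/H^2\le1/(100H).$$
So for every admissible $\lambda$, each subproduct of the $m_h$ has modulus in $[c,1/c]$. Moreover $T=\mathbb E[Y\mid\iota]=\exp(\kappa_\lambda-\mathrm i\omega\hat\theta^\top\phi(\iota))$, and the imaginary part of this exponent is within $1/100$ of $\omega\Delta$. Write
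$$T_h=\mathbb E_h^0T=P_h\,v_h(\phi_h),\qquad P_h=\prod_{t\le h}\vartheta_tm_t,\qquad v_h=\mathbb E_h^0\prod_{t>h}\vartheta_tm_t .$$
Each $v_h$ is a linear form of norm at most $Q$.

Call $\iota_h$ *calm* if $\omega^2\,\mathbb E_h^0\Delta^2\le c^4/10^4$. We have $\big|T-|T|\big|\le|T|(|\omega\Delta|+1/100)$. So at a calm prefix, $T_h$ is within relative distance $1/50$ of $\mathbb E_h^0|T|\ge c$. In particular,
$$\operatorname{Re}T_h\ge c/2,\qquad|\arg T_h|\le1/40,\qquad|v_h|\ge c^2/2,\qquad|m_hv_h|\ge c^2/2\quad(\text{the last for }h\ge1).\tag{8}$$
By (7), all prefixes of $\iota$ are calm when $\ell(\iota)\le\varepsilon_\lambda$.

**Step 3: the convex program.** Fix $h\ge1$. Abbreviate $v=v_{h-1}(\phi_{h-1})$ and $N=m_h(\phi_h)v_h(\phi_h)$. For a pair $(f,g)$, let $F=Ng-vf$. If $\hat{\mathbb E}$ were exact, a summand of (1) would have $\mathbb E^0_{h-1}$-mean $P_{h-1}\mathbb E^0_{h-1}[F\chi]$. We claim that
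$$\Big\|M_h(f,g)-\int P_{h-1}F\chi\,d\nu_h\Big\|_{\Sigma_h^{-1}}\le Q\,\|(f,g)\|.\tag{9}$$

By linearity it is enough to treat basis pairs $(f,g)$. First suppose that $\hat{\mathbb E}$ is exact and $\hat\theta$ is fixed. By Jensen's inequality, the real and imaginary parts of a summand have second-moment matrices at most $Q\,\mathbb E\chi\chi^\top$. Lemma 8 then gives (9). A union bound covers all grid points $\hat\theta$ of norm $L^{O(1)}$, and the logarithm of their number is $L^{O(1)}$.

By (F1), using $\hat{\mathbb E}$ changes the summand of a probe in round $k$ by at most $Q\|\phi_{h-1}\|_{(\Lambda_{h-1}^k)^{-1}}$. This probe follows $\pi^k$ through step $h-1$. By Lemma 8 and (F2), the total change is at most
$$Q\Big(1+K^{-1/2}\sum_k\|\phi_{h-1}^k\|_{(\Lambda_{h-1}^k)^{-1}}\Big)\le Q .$$
This proves (9).

The pair $(f^\star,g^\star)=(\bar vN,|v|^2)$ has $F=0$ and norm at most $Q$. By (8), $g^\star\ge c^4/4$ at every point added to $\mathcal C_{h,\lambda}$. Thus, for suitable $\beta_\lambda,\beta'_\lambda$, a ball of radius $1/(KQ)$ around this pair satisfies (2) until the next restart. By (F3), the center changes $O(d^6\log(KQ))\lesssim1$ times.

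From now on let $F=N\hat g_h-v\hat f_h$. The polynomial $v\bar F=w^\top\chi$ is tame, and $\|w\|^2_{\Sigma_h}\le Q(1+\int|F|^2d\nu_h)$. Pairing $w$ with the integral in (9) and using (2),
$$\Big|\int T_{h-1}|F|^2d\nu_h\Big|\le Q\Big(1+\int|F|^2d\nu_h\Big)^{1/2}.$$
By Step 1 and Markov's inequality, the prefixes $\iota_{h-1}$ that are not calm have $\nu_h$-measure at most $Q$. So by (8), the left side is at least $\frac c2\int|F|^2d\nu_h-Q$. Hence $\int|F|^2d\nu_h\le Q$.

The function $\mathbb E_{h-1}^0|F|^2$ is a tame polynomial of degree 5 in $\phi_{h-1}$. Two applications of (6) give
$$|F|\le Q\ell_h^{1/2},\qquad\mathbb E_{h-1}^0|F|^2\le Q\ell_h^{1/2}.\tag{10}$$

**Step 4: the ratios.** Suppose that $\ell(\iota)\le\varepsilon_\lambda$ and $\iota$ is not a violation. Put $\rho_0=T_0$ and $\rho_h=T_h/T_{h-1}=\vartheta_hN/v$. By (8) and (10), for $h\ge1$,
$$|\rho_h-\hat\rho_h|=\frac{|F|}{|v|\,\hat g_h}\le Q\ell^{1/2}.$$

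The same bound holds for $h=0$. Indeed, if $n$ probes with $h=1$ have been played, then $\ell_1\ge1/(n+1)$, because $\chi$ contains the constant 1. Hoeffding's inequality, with the same union bound over $\hat\theta$, gives $|\rho_0-\hat\rho_0|\le Q/\sqrt n$.

Since $|\rho_h|\ge c^2/2$, the numbers $z_h=\rho_h/\hat\rho_h-1$ satisfy $|z_h|\le Q\ell^{1/2}\le1/2$. Also $|\hat f_h|\ge1/Q$, which bounds $\xi_{h,\lambda}$. All arguments involved are small by (8), so the logarithms telescope without a change of branch:
$$\sum_{h=0}^H\big[\log\hat\rho_h+\log(1+z_h)\big]=\log T_H=\kappa_\lambda-\mathrm i\omega\hat\theta^\top\phi(\iota).$$
This is the identity claimed in the lemma.

**Step 5: removing the denominator.** For $h\ge1$ we have $z_h=F/(v\hat f_h)$, in which $v$ is unknown. Define
$$W=\mathbb E_{h-1}^0\Big[\hat f_h(\phi_{h-1},\phi_h)\,\frac{\mathbb 1\{|N|\ge c^2/2\}}{N}\Big].$$
The form $\hat f_h$ is linear in $\phi_{h-1}$, and so are the dynamics. Hence $W$ is a quadratic form in $\phi_{h-1}$ with coefficients at most $Q$.

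Put $\tau_h=1-vW/\hat g_h$. Substituting $v\hat f_h=N\hat g_h-F$ gives
$$\tau_h=\mathbb P_{h-1}^0\big(|N|<c^2/2\big)+\frac1{\hat g_h}\,\mathbb E_{h-1}^0\Big[F\,\frac{\mathbb 1\{|N|\ge c^2/2\}}N\Big].$$
By (8), the first term is at most the conditional probability that $\iota_h$ is not calm. This is at most $Q\ell^{1/2}$ by (7) and Markov's inequality. The second term is at most $Q\ell^{1/4}$ in modulus by (10). Finally,
$$z_h(1-\tau_h^p)=\frac{FW}{\hat f_h\hat g_h}\sum_{j<p}\Big(1-\frac{vW}{\hat g_h}\Big)^j,$$
which is a polynomial in $\xi_{h,\lambda}$ of the required form. ∎

## B Proof of Lemma 6

We first show that, in each phase, every target $Z$ has a vector $w$ with $\|w\|\lesssim1$ such that
$$\big|\mathbb E[Z\mid\iota]-w^\top\Xi(\iota)\big|\lesssim\ell(\iota)\quad\text{for all known }\iota.\tag{11}$$
Write $z_h^{(p)}=z_h(1-\tau_h^p)$ for $h\ge1$, and $z_0^{(p)}=z_0$.

**Additive variant.** The nodes are bounded, so $Q\lesssim1$. By Lemma 5, $|z_h|^2\lesssim\ell$ and $|z_h-z_h^{(2)}|\lesssim\ell$. Also $\sum_h|z_h|\le1/4$. Therefore both
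$$\kappa_\lambda-\hat\kappa_\lambda=\sum_h\log(1+z_h)\qquad\text{and}\qquad\mathbb E[Z_\lambda\mid\iota]=\prod_h(1+z_h)-1$$
are within $\lesssim\ell$ of $\sum_hz_h^{(2)}$. This sum has the form $w_\lambda^\top\Xi$ with $\|w_\lambda\|\lesssim1$. The target $Z_\lambda$ is bounded by a constant.

**General variant.** We claim that there are $s,B,C>0$ and coefficients $c_{n,j}$ such that, for all $n\ge0$,
$$\sup_{y\in[0,1]}\Big|u(y)-\sum_{j\le n}c_{n,j}e^{jsy}\Big|\le Ce^{-\gamma sn},\qquad\sum_{j\le n}|c_{n,j}|\le Ce^{Bsn}.\tag{12}$$

The function $u$ is holomorphic near a closed Bernstein ellipse around $[0,1]$, with some parameter $\varrho>1$. As $s\to0$, the map $t\mapsto s^{-1}\log(1+(e^s-1)t)$ tends to the identity uniformly on this ellipse. For small $s$, the composition of $u$ with this map is therefore bounded and holomorphic there. By (F5), its Chebyshev truncation of degree $n$ has error $O(\varrho^{-n})$. Take $s\le(\log\varrho)/\gamma$ and substitute $t=(e^{sy}-1)/(e^s-1)$. The resulting coefficients grow at most exponentially in $n$, which proves (12).

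Let $\iota$ be known with level $n$, and put $\eta=e^{-sn}$. Since $\ell\ge1/K$, all $js$ with $j\le n$ are nodes. Maximality of $n$ gives $\eta^\gamma\lesssim\ell$.

For each of these nodes, Lemma 5 and the choice of $\gamma$ give $|z_h|,|\tau_h|\le\eta/(8H)$. Replacing every $z_h$ by $z_h^{(p)}$ changes $\prod_h(1+z_h)$ by at most $\eta^p$. Since $\sum_h|z_h^{(p)}|\le\eta/2$, dropping the terms with $p$ or more factors changes it by at most another $\eta^p$. Also $|e^{\hat\kappa_{js}}|\le2/\eta$. Taking $p=\lceil\gamma+B+1\rceil$ and using (12),
$$\Big|U-\sum_{j\le n}c_{n,j}\,e^{\hat\kappa_{js}}\sum_{\substack{S\subseteq\{0,\dots,H\}\\|S|<p}}\ \prod_{h\in S}z_h^{(p)}\Big|=O(\eta^\gamma)\lesssim\ell ,$$
where the $z_h^{(p)}$ in the $j$-th term are those of node $js$. The approximant is linear in $\Xi$. Its coefficients are $(KL)^{O(1)}$ before the scaling of $\Xi$ by $K^C$, so (11) holds.

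**Regression.** The error $\|\hat w-w\|_G$ has three parts. Regularization contributes at most $\|w\|\lesssim1$. Noise contributes $\lesssim1$, by (F1) applied to the vectors $\sqrt{\alpha_k}\,\Xi_k$. By (11) and Lemma 4, misspecification contributes
$$\lesssim\sum_k\alpha_k\|\Xi_k\|_{G_k^{-1}}\,\ell(\iota^k)\le K^{-1/2}\sum_k\ell(\iota^k)\lesssim1 .$$
This proves the lemma for the general variant.

In the additive variant it gives $|\tilde\kappa_\lambda-\kappa_\lambda|\lesssim\ell+\|\Xi\|_{G^{-1}}$ at every node. The map $\lambda\mapsto\kappa_\lambda(\iota)$ is holomorphic and bounded by a constant on the disc of radius 2 around $\lambda_j$. Its $n$-th Taylor coefficient is thus $O(2^{-n})$. So formula (3), applied to the true $\kappa$, has error $O(2^{-J})=O(\ell)$.

If all derivative errors are at most 1, the lemma follows because $\Phi$ is Lipschitz on bounded sets. Otherwise it follows from $|\hat U-U|\le1$. ∎

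## C Proof of Theorem 3

Fix $k\ge2$ and $H=k+\binom k2$.

**The utility has unbounded rank.** There is $y_0\in(0,1)$ in no neighborhood of which $u$ is an exponential polynomial. Otherwise, the identity theorem would make $u$ an exponential polynomial on $[0,1]$. Let $I=[-y_0/H,(1-y_0)/H]$. We claim that the kernel $u(y_0+t+t')$ on $I\times I$ has unbounded rank.

If not, the functions $t\mapsto u(y_0+t+t')$, for $t'\in I$, span a finite-dimensional space $\mathcal W\subset C(I)$. For a smooth bump $b$ supported near 0, put $u_b(t)=\int u(y_0+t+t')b(t')\,dt'$. This function and all its derivatives lie in $\mathcal W$. It therefore solves a linear differential equation with constant coefficients, so it is an exponential polynomial. The exponential polynomials in $\mathcal W$ form a closed subspace. Letting $b$ tend to a point mass contradicts the choice of $y_0$.

**Orthogonal perturbations.** For signed measures on a finite set $S\subset[0,1]$, define the symmetric multilinear form
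$$\mathcal U(p_1,\dots,p_H)=\int u\Big(\frac{r_1+\dots+r_H}H\Big)\,dp_1\cdots dp_H .$$
For a distribution $q$ on $S$, put $A(\sigma)=\mathcal U(\sigma,q,\dots,q)$ and $B(\sigma,\sigma')=\mathcal U(\sigma,\sigma',q,\dots,q)$.

Choose $S\ni y_0$ so that, for $q=\delta_{y_0}$, the form $B$ has rank at least $k(k-1)+4$ and $A$ is nonzero on some measure of total mass zero. The second requirement can be met because $u$ is not constant near $y_0$. Both properties are open, so they persist for some $q$ of full support. Fix such a $q$.

Restricting a symmetric form to a subspace of codimension 2 lowers its rank by at most 4. Diagonalizing, we obtain $B$-orthogonal measures $e_{ij}$, for $i\ne j$ in $[k]$, of total mass zero and with
$$A(e_{ij})=0,\qquad B(e_{ij},e_{ij})=\varsigma_{ij}\in\{\pm1\}.$$
Also fix $e_0$ of total mass zero with $A(e_0)=1$. All these objects depend only on $u$ and $k$.

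**The reduction.** Given a graph on $[n]$, build a single-state MDP with two kinds of steps.

- At the step for $i\in[k]$, the action is a vertex $a_i\in[n]$. Its reward law is
$$q+t\,a_i\sum_{j\ne i}e_{ij}-t^2(k-1)a_i^2\,e_0 .$$
- At the step for a pair $\{i,j\}$, the action is an ordered edge $(b_{ij},b_{ji})$. Its reward law is
$$q+2t\,(\varsigma_{ij}b_{ij}e_{ij}+\varsigma_{ji}b_{ji}e_{ji})-t^2(b_{ij}^2+b_{ji}^2)\,e_0 .$$

Pad the action sets by repetition and use one-hot features, so that $d=|\mathcal A|=n^2$. Take $t=c_kn^{-3}$ with $c_k>0$ small. All the laws are then probability measures. By multilinearity,
$$U=\mathcal U(q,\dots,q)-t^2\sum_{i\ne j}(a_i-b_{ij})^2+O_k(t^3n^3),$$
and the remainder is at most $t^2/4$.

The sum vanishes exactly when $a_1,\dots,a_k$ form a clique and the pair steps select its edges. So if a clique exists, every action sequence with a nonzero sum has regret at least $t^2/2$.

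Simulate the assumed learner for $K=O_k(n^{(2p+6)/c})$ episodes, with the constant chosen so that its expected regret is at most $Kt^2/8$. If a clique exists, then with probability at least $3/4$ some episode plays one, and this can be checked.

The simulation needs only $O_k(\log n)$ bits of the constants above, which can be hard-wired. Amplifying and fixing the randomness gives circuits of size $O_k(n^C)$, with $C$ independent of $k$. This contradicts the Clique hypothesis. ∎

## D Technical Tools

We use the following standard facts. Write $S_n=I+\sum_{j\le n}z_jz_j^\top$.

**(F1) Self-normalized bound** (Abbasi-Yadkori et al., 2011). Let $z_j$ be predictable, and let $\eta_j$ be conditionally centered with $|\eta_j|\le b$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{j\le n}z_j\eta_j\Big\|^2_{S_n^{-1}}\le b^2\big(\log\det S_n+2\log(1/\delta)\big).$$

**(F2) Elliptical potential** (same source). We have $\sum_{j\le n}\min\{1,\|z_j\|^2_{S_{j-1}^{-1}}\}\le2\log\det S_n$. Moreover, if $0\prec S\preceq S'$ and $\det S'\le2\det S$, then $S'\preceq2S$.

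**(F3) Ellipsoid method** (Grötschel et al., 1988). Start from a ball of radius $R$ in $\mathbb R^D$. If every cut preserves a fixed ball of radius $r$ inside it, there are $O(D^2\log(R/r))$ cuts.

**(F4) Barycentric spanner** (Awerbuch and Kleinberg, 2008). Every finite subset of $\mathbb R^D$ contains at most $D$ vectors that express all its elements with coefficients in $[-2,2]$. They can be computed in polynomial time.

**(F5) Bernstein's theorem.** If a function is holomorphic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho$, its $n$-th Chebyshev coefficient is at most $2M\varrho^{-n}$ in absolute value.

**Lemma 8.** *Let $z_1,\dots,z_N\in\mathbb R^D$ be adapted, with $\|z_j\|\le1$, and let $\mathbb E_j$ denote expectation given the past. Put $\bar S_n=I+\sum_{j\le n}\mathbb E_jz_jz_j^\top$. There is $\Gamma=O(D\log(2N)+\log(1/\delta))$ such that, with probability at least $1-\delta$, for all $n\le N$,*
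$$\Big\|\sum_{j\le n}(z_j-\mathbb E_jz_j)\Big\|_{\bar S_n^{-1}}\le\Gamma,\qquad\Gamma^{-1}\bar S_n\preceq S_n\preceq\Gamma\bar S_n .$$

*Proof.* Let $X_j$ be adapted with $|X_j|\le1$. The bound $e^x\le1+x+x^2$ on $[-1,1]$ and Ville's inequality show that, with probability at least $1-\delta'$, for all $n$,
$$\sum_{j\le n}(X_j-\mathbb E_jX_j)\le\sum_{j\le n}\mathbb E_jX_j^2+\log(1/\delta').$$
Apply this to $X_j=w^\top z_j$ and to $X_j=\pm(w^\top z_j)^2/2$, for all $w$ in a $1/N$-net of the unit ball. Write $a=\sum_{j\le n}(z_j-\mathbb E_jz_j)$. For some $\Gamma'$ of the stated order and all $\|w\|\le1$, we obtain
$$w^\top a\le w^\top\bar S_nw+\Gamma',\qquad|w^\top(S_n-\bar S_n)w|\le\tfrac12w^\top\bar S_nw+\Gamma'.$$
Taking $w=\bar S_n^{-1}a/\|a\|_{\bar S_n^{-1}}$ proves the first claim. The second follows because $S_n,\bar S_n\succeq I$. ∎
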